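# MaxWeight Scheduling with Learned Weights: Sharp Guarantees on Traffic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider MaxWeight scheduling when the weights of the underlying value approximation $\sum_n w_nx_n^p$ are learned online. Every fixed positive weight vector is throughput optimal, but different weights need not share a Lyapunov function. We determine when stability survives learning. If the log-weights stay in a compact box and move by at most $a/k$ in slot $k$, then stability is guaranteed on all stabilizable single-hop networks if and only if $a\le p$. Above this threshold, a sign-based temporal-difference rule drives a two-queue system to linear growth, so the Robbins–Monro conditions do not protect the traffic state. A state-dependent restraint restores stability for all step sizes. We also prove that arbitrary bounded weight changes are harmless on a conflict graph if and only if it has no induced path on four vertices. For weights in $[1,\kappa]$, the load that can be guaranteed on all networks has threshold exactly $1/\kappa$.

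## I. Introduction

### A. Motivation

MaxWeight is a standard scheduler for switches and wireless networks [2], [3]. It is the greedy policy for a polynomial approximation of the value function [4]. The weights of this approximation affect delay but not the stability region, which makes them attractive parameters to learn [5]. However, a learner changes the weights while the queues evolve, and stability of each fixed policy does not imply stability of this coupled process.

Wu, Yu, Zhang and Jin [1] study such a coupling for SARSA routing over parallel servers. Their key idea is to build the Lyapunov function from the learned approximator itself, and to restrain the updates so that the weights stay where the drift argument applies. We carry this idea to scheduling under service constraints, with an arbitrary learning rule, and answer two questions:

1. How fast can the weights be learned without losing stability on any network?
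2. On which conflict graphs, and at which loads, can they be changed at will?

### B. Related Work

Throughput optimality is classical for fixed weights [2], [3]. It persists when queue lengths are observed with asymptotically negligible relative error [6]. A constant-factor approximation of the maximum weight guarantees the same fraction of capacity [7]. The instability example of Bramson, D'Auria and Walton [8] uses fixed weights and multihop routing, whereas all our examples are single-hop.

Guarantees for learning on unbounded state spaces usually avoid a moving Lyapunov function. Some methods hand control to a known stabilizing policy at large states [9]–[11]. Others assume a drift function common to all parameters [12], [13], or work near an optimum [14].

The closest general result that we know is due to Chimisov, Łatuszyński and Roberts [15]. They allow parameter-dependent drift functions in adaptive Monte Carlo, but adapt only on a set where these functions are bounded. Adaptation is known to be able to destroy ergodicity [16], and limiting the switching rate is a classical remedy in control [17]. To our knowledge, none of this work decides the questions above or gives a sharp learning rate for MaxWeight.

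The second question resembles local pooling for longest-queue-first scheduling [18]. The answer differs, because the four-vertex path satisfies local pooling. We use a known property of cographs [20] and the maximum clique backlog, which Ghaderi, Borst and Whiting [19] used as a Lyapunov function for random access on complete multipartite graphs.

### C. Methodology and Contribution

Following the idea of [1], we measure congestion by the $p$-th root of the current approximator. The new step is to account for the change in this function caused by learning. A step of size $p/k$ inflates it by at most about $1+1/k$. This matches linear growth, which is the fastest that a backlog can grow. We then construct a system that converts almost all of the inflation into actual backlog. No theorem of [1] is used.

The paper makes three contributions.

1. It identifies $p/k$ as the critical step size, including the critical case (Theorem 1).
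2. It gives a model-free restraint that makes every learner stable (Theorem 2).
3. It finds the conflict graphs and the load threshold for which no restraint is needed (Theorems 3 and 4).

Section II sets up the model, Section III treats step sizes, Section IV treats topology and load, and Section V concludes.

## II. Modeling and Formulation

### A. System modeling

There are $N$ queues with backlog $x[k]\in\mathbb R^N_{\ge0}$ in slot $k=0,1,\dots$. A schedule $\sigma[k]$ is chosen from a finite set $\mathcal S\subset\mathbb R^N_{\ge0}$, and
$$x[k+1]=(x[k]-\sigma[k])^++A[k+1].$$
Each queue receives positive service from some schedule. The arrival vectors are i.i.d. and bounded, with mean $\lambda$. The vector $A[k+1]$ is independent of the history $\mathcal F_k$, which includes $\sigma[k]$.

We write $\|\cdot\|$ for the maximum norm. Let $b$ bound all entries of schedules and arrivals, so that $\|x[k+1]-x[k]\|\le b$. The *load* is
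$$\rho=\min\{r\ge0:\lambda\le r\mu\text{ for some }\mu\in\operatorname{conv}\mathcal S\},$$
and the system is *stabilizable* if $\rho<1$.

The traffic is *stable* if there are $\eta>0$ and $\bar B<\infty$ such that, for every initial condition,
$$\limsup_{k\to\infty}\mathsf E\,e^{\eta\|x[k]\|}\le\bar B.\tag{1}$$
It *diverges* on a sample path if $\liminf_k\|x[k]\|/k>0$.

### B. Scheduling policy

Fix $p>1$. For $w\in[1,\kappa]^N$, the approximate value function is
$$\hat V(x;w)=\sum_{n=1}^Nw_nx_n^p.$$
We call $w_nx_n^{p-1}$ the *pressure* of queue $n$. MaxWeight selects
$$\sigma[k]\in\arg\max_{\sigma\in\mathcal S}\sum_{n=1}^Nw_n[k]\,x_n[k]^{p-1}\sigma_n,\tag{2}$$
with arbitrary tie-breaking. The usual rule has $p=2$.

### C. Learning algorithm

A *learner* is any adapted process $w[k]\in[1,\kappa]^N$. Since (2) is invariant under scaling of $w$, we measure steps logarithmically:
$$\theta_n[k]=\log w_n[k],\qquad\beta[k]=\|\theta[k+1]-\theta[k]\|.$$
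Given deterministic $\alpha_k>0$, the learner *has step sizes* $\{\alpha_k\}$ if $\beta[k]\le\alpha_k$ for all $k$.

We also consider a restrained update, patterned on that of [1]:
$$\theta[k+1]=\Pi\Big(\theta[k]+\frac{\alpha_kg[k]}{B[k]}\Big),\qquad B[k]=\max\Big\{1,\frac{\alpha_k\|g[k]\|}{\psi(\|x[k]\|)}\Big\}.\tag{3}$$
Here $g[k]$ is any $\mathcal F_{k+1}$-measurable direction, $\psi$ is a positive function, and $\Pi$ projects onto $[0,\log\kappa]^N$. The restraint in [1] enforces a lower bound on the weights. Ours enforces $\beta[k]\le\psi(\|x[k]\|)$.

## III. Sharp step-size guarantee

**Theorem 1 (Critical step size).** *Let $p>1$ and $\alpha_k>0$.*

*i) If $\limsup_kk\alpha_k\le p$, then every stabilizable system is stable under every learner with step sizes $\{\alpha_k\}$, for every $\kappa$.*

*ii) If $\liminf_kk\alpha_k>p$, then there are a stabilizable two-queue system, a bound $\kappa$, an initial condition and a learner with step sizes $\{\alpha_k\}$ under which the traffic diverges on every sample path.*

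Thus $\alpha_k=a/(k+1)$ is safe on all networks exactly when $a\le p$. The common choices $\alpha_k=a(k+1)^{-\omega}$ with $0\le\omega<1$ are unsafe for every $a>0$.

**Theorem 2 (Restrained learning).** *Consider a stabilizable system under (3), with arbitrary $\alpha_k$ and $g[k]$.*

*i) If $t\psi(t)\to0$ as $t\to\infty$, the traffic is stable. This conclusion can fail when $\psi(t)=c/t$, for every $c>0$.*

*ii) Suppose that $\psi(t)=(1+t)^{-2}$, that $\|g[k]\|$ is bounded by a fixed polynomial in $\|x[k]\|$, and that $\alpha_k=O(k^{-\omega})$ for some $\omega>0$. Then almost surely $B[k]=1$ for all large $k$.*

The proof has three steps: i) a drift estimate for the approximator (Lemma 1); ii) a moment bound that tolerates inflation by $1+1/k$ (Lemma 2); and iii) a construction that turns inflation into backlog (Lemma 3).

### A. Drift and Boundedness under Moving Weights

For $v\in[1,\kappa]^N$, define the norm $U(x,v)=(\sum_nv_n|x_n|^p)^{1/p}$. With $C_0=(N\kappa)^{1/p}$,
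$$\|x\|\le U(x,v)\le C_0\|x\|,\qquad U(x,w[k+1])\le e^{\beta[k]/p}\,U(x,w[k]).\tag{4}$$
The first lemma is the standard MaxWeight estimate, stated uniformly in the weights.

**Lemma 1.** *Let $\chi\ge1$ and $\chi\rho<1$. There are $\epsilon,M>0$ with the following property. If $v\in[1,\kappa]^N$ is $\mathcal F_k$-measurable, $v\le w[k]\le\chi v$, and $\|x[k]\|\ge M$, then*
$$\mathsf E\big[U(x[k+1],v)-U(x[k],v)\mid\mathcal F_k\big]\le-\epsilon.$$

*Proof:* Write $x=x[k]$ and $q=\nabla_xU(x,v)$, so that $q_n=v_nx_n^{p-1}/U(x,v)^{p-1}$. This gradient is jointly continuous for $x\ne0$ and invariant under positive scaling of $x$. By compactness and the mean value theorem, the increment of $U$ is $q\cdot(x[k+1]-x)+o(1)$, uniformly as $\|x\|\to\infty$. Service is unused only where $x_n<b$, and there $q_n=o(1)$. The conditional mean of the increment is therefore $q\cdot(\lambda-\sigma[k])+o(1)$.

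Choose $\mu_0\in\operatorname{conv}\mathcal S$ with $\lambda\le\rho\mu_0$, and let $\mu_1$ be the average of all schedules. Then $\mu=\chi\rho\mu_0+(1-\chi\rho)\mu_1$ lies in $\operatorname{conv}\mathcal S$ and satisfies $\mu\ge\chi(\lambda+\delta\mathbf 1)$ for some $\delta>0$. By (2) and $v\le w[k]\le\chi v$, we have $\chi\,q\cdot\sigma[k]\ge q\cdot\mu$. Hence
$$q\cdot(\lambda-\sigma[k])\le-\delta\,q\cdot\mathbf 1\le-\delta\,\frac{q\cdot x}{\|x\|}=-\delta\,\frac{U(x,v)}{\|x\|}\le-\delta.$$
Take $\epsilon=\delta/2$ and $M$ large. $\square$

Without the factor $1+1/k$, the next lemma is a form of Hajek's drift bound [21].

**Lemma 2.** *Let $Z_k\ge0$ and $\zeta_k$ be adapted, and let $C,J,\epsilon,M>0$. Suppose that for all $k$ beyond some deterministic index,*
$$Z_k\le Ck,\qquad|\zeta_{k+1}|\le J,\qquad Z_{k+1}\le(1+1/k)(Z_k+\zeta_{k+1}),$$
*and $\mathsf E[\zeta_{k+1}\mid\mathcal F_k]\le-\epsilon$ on $\{Z_k\ge M\}$. Then $\limsup_k\mathsf E\,e^{\eta Z_k}\le\bar B$, where $\eta>0$ and $\bar B<\infty$ depend only on $C,J,\epsilon,M$.*

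*Proof:* Put $Y_k=Z_k/k$ and $\tilde\zeta_{k+1}=\zeta_{k+1}-\mathsf E[\zeta_{k+1}\mid\mathcal F_k]$. Then $Y_{k+1}\le Y_k+\zeta_{k+1}/k$. In particular,
$$Y_{k+1}\le Y_k+(\tilde\zeta_{k+1}-\epsilon)/k\quad\text{on }\{Z_k\ge M\}.\tag{5}$$
Fix $\nu\in(0,1)$ with $(\epsilon/2)\log(1/\nu)>C$. For large $t$ and $m=\lceil\nu t\rceil$, the hypotheses hold from time $m$ on, and $(\epsilon/2)\sum_{k=m}^{t-1}1/k\ge C$. Define
$$S_j=\sum_{k=j}^{t-1}\frac tk\big(\tilde\zeta_{k+1}-\epsilon/2\big),\qquad m\le j\le t.$$

If $Z_k\ge M$ throughout $[m,t)$, then (5) and $Y_m\le C$ give $Z_t\le S_m$. Otherwise, let $j-1$ be the last index in $[m,t)$ with $Z_{j-1}<M$. Then $Y_j\le(M+J)/m$, and (5) applies from $j$ on. In both cases,
$$Z_t\le(M+J)/\nu+\max_{m\le j\le t}S_j.$$

Set $\eta=\epsilon\nu^2/(2J^2)$. Since $1\le t/k\le1/\nu$, Hoeffding's lemma gives
$$\mathsf E\big[e^{\eta(t/k)(\tilde\zeta_{k+1}-\epsilon/2)}\mid\mathcal F_k\big]\le e^{\eta^2J^2/(2\nu^2)-\eta\epsilon/2}=e^{-\eta\epsilon/4}.$$
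Thus $\mathsf E\,e^{\eta S_j}\le e^{-(t-j)\eta\epsilon/4}$. Summing over $j$ yields
$$\mathsf E\,e^{\eta Z_t}\le\frac{e^{\eta(M+J)/\nu}}{1-e^{-\eta\epsilon/4}}.\qquad\square$$

### B. Backlog Growth in a Two-Queue System

Suppose that $\alpha_k\ge a/k$ for all $k\ge k_0$, where $a>p$. Choose an integer $R\ge4$ such that, with $L=\log R$,
$$a\log(R/4)>pL+1.\tag{6}$$
Define
$$\kappa=e^{pL+1},\quad d=\frac1{2p},\quad K=2\exp\Big(\frac{(p+1)L+2}{p-1}\Big),\quad D=KR,\quad c=2aRD,$$
and take an integer $s>40c/(p-1)$. Note that $K\ge2R$, so $D\ge2(R+1)$.

The schedules are
$$\sigma^0=(Rs,Rs),\qquad\sigma^1=((R+1)s,0),\qquad\sigma^2=(0,(R+1)s).$$
The arrivals may have any law on $[Rs-1,Rs+1]^2$ with both means below $Rs$. The system is then stabilizable.

The learner is (3), with $\theta_1+\theta_2=\log\kappa$, $\psi(t)=c/t$ and $g[k]=e[k](1,-1)$. Here $e[k]\in\{-1,+1\}$ is the sign of $w_1x_1^p-w_2x_2^p$, chosen arbitrarily at zero. This learner has step sizes $\{\alpha_k\}$. When the projection is inactive,
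$$\beta[k]=\min\{\alpha_k,\ c/\|x[k]\|\}.$$

The rule is a sign version of semi-gradient temporal-difference (TD) learning in the parameter $u=\theta_1-\theta_2$. With one-step cost $\kappa(x_1^p+x_2^p)$ and any positive discount factor, the TD error is positive. Moreover, $\partial\hat V/\partial u=(w_1x_1^p-w_2x_2^p)/2$.

We use the coordinates
$$r=\log(x_1/x_2),\qquad z=u+(p-1)r,\qquad y=u+pr,$$
which satisfy $r=y-z$ and $u=pz-(p-1)y$. We have $e[k]y[k]\ge0$. By (2), $\sigma^1$ is used only if $z\ge L$, $\sigma^2$ only if $z\le-L$, and $\sigma^0$ only if $|z|\le L$.

Call $\tau$ a *turning time* if
$$0\le e[\tau]y[\tau]\le d,\qquad-L<e[\tau]z[\tau]\le-L+d.$$

**Lemma 3.** *There is $X_0$ with the following property. Let $\tau$ be a turning time with $X:=\|x[\tau]\|\ge\max\{X_0,D\tau\}$, and let $T=RX/(4D)$. On every sample path there is a turning time $\tau'\in(\tau,T]$ such that $\|x[\tau']\|\ge RX/4$, and $\|x[k]\|\ge X/2$ for $\tau\le k\le\tau'$.*

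*Proof:* By symmetry, assume $e[\tau]=+1$. Throughout, $X_0$ is large in terms of the constants above, $k_0$, and $\alpha_0,\dots,\alpha_{k_0}$. At time $\tau$ we have $r\ge L-d>0$, so $x_1[\tau]=X$. Also, $u[\tau]\ge-pL-1$.

Call $k\in[\tau,T]$ *regular* if both of the following hold:

- $e[j]=+1$ and $-L<z[j]\le L+6c/X$ for $\tau\le j\le k$;
- in slots $\tau,\dots,k-1$, no service is unused and the projection is inactive.

The time $\tau$ is regular.

*Step 1: bounds at a regular time $k$.* Only $\sigma^0$ and $\sigma^1$ are used in slots $\tau,\dots,k$. Under either schedule, absent unused service, the workload $W=Rx_1+x_2$ changes by at most $R+1$ per slot. We have $RX\le W[\tau]\le(R+1)X$ and $(R+1)T\le RX/8$. Therefore,
$$7RX/8\le W[k]\le2RX,\qquad X/2\le\|x[k]\|\le2RX.\tag{7}$$
In particular, $\beta[k]\le2c/X$.

The variable $u$ has not decreased since time $\tau$, and $u\le pz$ because $y\ge0$. Thus
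$$-pL-1\le u[k]\le pL+6pc/X\le pL+1-4c/X.\tag{8}$$
The projection is consequently inactive in slot $k$.

From $r=(z-u)/(p-1)$ we get $e^{|r[k]|}\le K/2$, so both queues hold at least $X/K$. Hence no service is unused in slot $k$. It follows that (7) also holds at time $k+1$ if $k+1\le T$.

Finally, (7) gives $\beta[k]\ge\min\{\alpha_k,aD/X\}$. For $k<k_0$, this minimum is $aD/X$ when $X_0$ is large. Hence
$$\beta[k]\ge a/T=4aK/X,\qquad\text{and}\qquad\beta[k]\ge a/k\ \text{ if }k\ge X/D.\tag{9}$$

*Step 2: one slot.* Let $k$ be regular with $k+1\le T$, and let $\Delta$ denote the change in slot $k$. We have $\Delta u=2\beta[k]$.

Suppose that $\sigma^0$ is used. Then $z[k]\le L$, and each queue changes by at most $1$. By (9), $p|\Delta r|\le4pK/X\le\beta[k]$. Both $\Delta y$ and $\Delta z$ therefore lie in $[\beta[k],3\beta[k]]$, and $k+1$ is regular.

Suppose that $\sigma^1$ is used. Then $z[k]\ge L$. Queue 1 does not grow, and queue 2 grows by at least $Rs-1\ge3Rs/4$. By (7),
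$$\Delta r\le-\log\Big(1+\frac{3s}{8X}\Big)\le-\frac s{4X},\qquad\Delta z\le\frac{4c}X-\frac{(p-1)s}{4X}<-\frac{6c}X.$$
Both $|\Delta y|$ and $|\Delta z|$ are $O(1/X)$, hence at most $d$. It follows that $L-d\le z[k+1]<L$ and $y[k+1]\ge-d$.

If $e[k+1]=+1$, then $k+1$ is regular. Otherwise $y[k+1]\le0$, and $\tau'=k+1$ is a turning time. At that time $r=y-z\le-L+d$, so $W\le(1+e^d)x_2\le3x_2$. By (7), $x_2[\tau']\ge7RX/24\ge RX/4$.

*Step 3: termination.* If no such $\tau'$ occurs, then $\lfloor T\rfloor$ is regular. Since $\tau\le X/D$, (8) and (9) give
$$2pL+2\ \ge\ u[\lfloor T\rfloor]-u[\tau]\ \ge\ 2\sum_{k=\lceil X/D\rceil}^{\lfloor T\rfloor-1}\frac ak.$$
The right side tends to $2a\log(R/4)$ as $X\to\infty$. This contradicts (6) when $X_0$ is large. $\square$

### C. Proof of Theorem 1

i) Let $Z_k=U(x[k],w[k])$ and $\xi_{k+1}=U(x[k+1],w[k])-Z_k$, so that $|\xi_{k+1}|\le C_0b$. Lemma 1 with $\chi=1$ gives $\mathsf E[\xi_{k+1}\mid\mathcal F_k]\le-\epsilon$ whenever $Z_k\ge C_0M$.

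Put $C=2C_0b$ and $\delta=\epsilon/(2C)$. Since $\|x[k]\|\le\|x[0]\|+bk$, for all large $k$ we have
$$Z_k\le Ck,\qquad Z_k+\xi_{k+1}\le C(k+1).$$
By the step-size assumption, we also have $e^{\alpha_k/p}\le1+(1+\delta)/k$ for all large $k$. Then (4) gives
$$Z_{k+1}\le\Big(1+\frac1k\Big)\Big(1+\frac\delta{k+1}\Big)(Z_k+\xi_{k+1})\le\Big(1+\frac1k\Big)\Big(Z_k+\xi_{k+1}+\frac\epsilon2\Big).$$
Lemma 2 with $\zeta_{k+1}=\xi_{k+1}+\epsilon/2$ proves (1).

ii) Use the system of Section III-B with $x[0]=(RX_0,X_0)$ and $u[0]=-pL+d/2$. Then $y[0]=d/2$ and $z[0]=-L+d/2$, so $0$ is a turning time.

Lemma 3 can be applied repeatedly, because $RX/4\ge X_0$ and $RX/4=DT\ge D\tau'$. In each round, $\|x[k]\|\ge X/2=2KT\ge2Kk$. Thus $\|x[k]\|\ge2Kk$ for all $k$. $\square$

### D. Proof of Theorem 2

i) With $Z_k$ and $\xi_{k+1}$ as above, (4) gives $Z_{k+1}\le Z_k+\zeta_{k+1}$, where
$$\zeta_{k+1}=\xi_{k+1}+(e^{\beta[k]/p}-1)(Z_k+\xi_{k+1}).$$
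We have $\beta[k]\le\min\{\log\kappa,\psi(\|x[k]\|)\}$. The last term is therefore bounded and tends to zero uniformly as $\|x[k]\|\to\infty$. Lemmas 1 and 2 give (1).

The divergent example above uses $\psi(t)=c/t$ for one value of $c$. Multiplying schedules, arrivals, initial backlog and $c$ by a common factor leaves the weight trajectory unchanged. This gives an example for every $c>0$.

ii) By (1), Markov's inequality and the Borel–Cantelli lemma, almost surely $\|x[k]\|\le(2/\eta)\log k$ for all large $k$. Hence $\alpha_k\|g[k]\|/\psi(\|x[k]\|)\to0$. $\square$

## IV. Guarantees without a step-size restriction

A *system on a conflict graph* $G$ has one queue per vertex. Its schedules are the indicator vectors of the independent sets of $G$. A *cograph* is a graph with no induced path on four vertices.

**Theorem 3 (Topology).** *i) If $G$ is a cograph, every stabilizable system on $G$ is stable under every learner, for every $\kappa$.*

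*ii) Otherwise, there are Bernoulli arrivals with load at most $48/49$, a bound $\kappa$, and a deterministic weight sequence with $\beta[k]=O(1/k)$ such that the initially empty system diverges with positive probability.*

**Theorem 4 (Load).** *Fix $\kappa>1$.*

*i) Every system with $\rho<1/\kappa$ is stable under every learner.*

*ii) For each $\rho\in(1/\kappa,1)$, there are a system with load $\rho$, an initial condition and a learner with $\beta[k]=O(1/k)$ under which the traffic diverges on every sample path.*

For example, the conflict graph of the $2\times2$ input-queued switch is a four-cycle, so this switch tolerates every learner. The $2\times3$ switch and all larger ones do not, because the links $(1,1),(1,2),(2,2),(2,3)$ induce a path. Theorem 4 shows that even an arbitrarily narrow weight range loses throughput on some network.

### A. Cliques in Cographs

The following fact is known [20]. We include its short proof.

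**Lemma 4.** *In a nonempty cograph, every maximal clique meets every maximal independent set.*

*Proof:* Suppose that a maximal clique $Q$ and a maximal independent set $S$ are disjoint. Choose $s\in S$ with the most neighbors in $Q$. By maximality, some $q\in Q$ is not adjacent to $s$, and $q$ has a neighbor $s'\in S$. By the choice of $s$, some $q'\in Q$ is adjacent to $s$ but not to $s'$. Then $s,q',q,s'$ is an induced path. $\square$

### B. Proof of Theorem 3

i) Write $x(Q)=\sum_{n\in Q}x_n$, and let $\Omega(x)=\max_Qx(Q)$, the maximum being over cliques. Then $\|x\|\le\Omega(x)\le N\|x\|$. Every clique has $\lambda(Q)\le\rho<1$. By the law of large numbers and bounded convergence, there is an integer $T$ with
$$\mathsf E\max_Q\sum_{j=1}^TA[j](Q)\le T-1.\tag{10}$$
Choose levels $bT=m_0<m_1<\dots<m_N$ such that
$$m_{i+1}\ge Nm_i+T,\qquad(m_{i+1}-bT)^{p-1}>N\kappa(m_i+bT)^{p-1}.$$

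Suppose that $\|x[k]\|\ge m_N$. At most $N-1$ queues are below $m_N$, so some interval $[m_i,m_{i+1})$ contains no queue length. Let $I=\{n:x_n[k]\ge m_{i+1}\}$.

During the next $T$ slots, each queue in $I$ holds at least one unit. Its pressure also exceeds the total pressure outside $I$, whatever the weights. Hence the scheduled members of $I$ form a maximal independent set of $G[I]$. Otherwise, adding a member of $I$ and dropping all queues outside $I$ would improve (2).

We claim that every clique $Q$ satisfies
$$x[k+T](Q)\le\Omega(x[k])-T+\sum_{j=k+1}^{k+T}A[j](Q).$$
If $Q\cap I$ is a maximal clique of $G[I]$, then by Lemma 4 it receives one unit of service in every slot, which proves the claim. Otherwise $Q\cap I$ can be extended within $I$. In that case
$$x[k](Q)\le\Omega(x[k])-m_{i+1}+Nm_i\le\Omega(x[k])-T,$$
and the claim follows again.

By (10), the expected $T$-slot change of $\Omega$ is at most $-1$. Apply Lemma 2 to $Z_j=\Omega(x[jT])$ with $\zeta_{j+1}=Z_{j+1}-Z_j$. Bounded increments extend the resulting bound to all slots, which gives (1).

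ii) Let $1,2,3,4$ be an induced path. Take independent Bernoulli arrivals with rate $0.48$ at these queues and $0.01/N$ elsewhere. Serving $\{1,3\}$ and $\{2,4\}$ for a fraction $0.49$ of the time each, and each singleton for a fraction $0.02/N$, shows that $\rho\le48/49$. Set $\kappa=N\cdot5100^{p-1}$.

*Weights.* Let $w=\mathbf 1$ until a large time $t_0$. Define $\ell_j=\lfloor t_j/500\rfloor$ and $t_{j+1}=t_j+9\ell_j$. Writing $\ell=\ell_j$, divide period $[t_j,t_{j+1})$ into four phases:

| Phase | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Length | $2\ell$ | $4\ell$ | $2\ell$ | $\ell$ |
| Favored queues | $3$ | $2$ | $3$ | $1,4$ |

The first $\lfloor\ell/100\rfloor$ slots of each phase form a *transition*. During it, the log-weights move linearly to $\log\kappa$ on the favored queues and to $0$ elsewhere. Since $t_{j+1}\le510\ell$, we have $\beta[k]=O(1/k)$, and every queue is at most $510\ell$ during the period.

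Suppose that, outside a transition, every favored queue holds at least $\ell/10$. Each then has pressure at least $N(510\ell)^{p-1}$, which exceeds the total pressure of the unfavored queues. The favored set is independent, so (2) serves all of it and *blocks* all its neighbors.

*Arrivals.* Consider the event that both of the following hold.

- In each of the first $t_0$ slots, exactly queues 2 and 3 receive an arrival.
- In every period, for every interval of $m$ slots within it, each of queues $1,\dots,4$ receives at least $0.48m-0.01\ell$ arrivals.

By Hoeffding's inequality, the second condition fails in period $j$ with probability $O(\ell_j^2e^{-\ell_j/45000})$. These bounds sum to less than one when $t_0$ is large. The two conditions are independent, so the event has positive probability. We work on this event.

*Induction.* We show that $x_2[t_j],x_3[t_j]\ge t_j/50$ for all $j$. Before $t_0$, the longer of queues 2 and 3 is served. Their difference stays at most one, and their sum grows by at least one per slot. This proves the case $j=0$.

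Assume the claim at $t_j$. Both queues start the period with at least $10\ell$, so they hold at least $\ell$ throughout it. Blocking therefore occurs in phases 1–3, outside transitions. In particular, queue 1 is blocked in phase 2 and queue 4 in phase 3. After $m\le\ell$ slots of phase 4,
$$\begin{aligned}x_1&\ge0.48(6\ell+m)-(2\ell+m)-0.02\ell\ge0.34\ell,\\x_4&\ge0.48(2\ell+m)-m-0.02\ell\ge0.42\ell.\end{aligned}$$
So blocking also occurs in phase 4.

Outside transitions, queue 2 is thus served only in phase 2, and queue 3 only in phases 1 and 3. Each receives at most $4.03\ell$ units of service and at least $4.31\ell$ arrivals in the period. Each gains at least $0.28\ell\ge9\ell/50$, which completes the induction.

It follows that $x_2[k]\ge k/510$ for all $k\ge t_0$. $\square$

### C. Proof of Theorem 4

i) This is the approximation argument of [7]. Apply Lemma 1 with $v=\mathbf 1$ and $\chi=\kappa$, and then Lemma 2 to $Z_k=U(x[k],\mathbf 1)$.

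ii) Choose $\Gamma\in(1/\rho,\kappa)$. Then choose $\vartheta\in(0,1)$ and $N$ such that
$$N\kappa\vartheta^{p-1}>\Gamma(N+2\kappa).\tag{11}$$
The schedules are $\Gamma\mathbf 1$ and the $N$ vectors that serve a single queue at rate $N$. Let the arrivals at each queue have mean $\rho\Gamma>1$ and be at least $1+\delta$ in every slot, for some $\delta>0$. No schedule has total rate above $N\Gamma$, so the load is exactly $\rho$.

Start from $x[0]=X_0\mathbf 1$ with $X_0$ large. Set $t_0=0$ and
$$h_j=\Big\lfloor\frac{(1-\vartheta)(X_0+\delta t_j)}{8b}\Big\rfloor,\qquad t_{j+1}=t_j+2h_j.$$
Let $n_j$ be a longest queue at time $t_j$, and put $n_{-1}=n_0$. Initially, queue $n_0$ has weight $\kappa$ and all others have weight $1$.

If $n_j=n_{j-1}$, the weights stay fixed during $[t_j,t_{j+1})$. Otherwise, raise $\theta_{n_j}$ linearly to $\log\kappa$ in the first $h_j$ slots, and lower $\theta_{n_{j-1}}$ linearly to $0$ in the next $h_j$. Then $\beta[k]=O(1/k)$, and at most two weights exceed $1$ at any time.

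We show by induction that $\Gamma\mathbf 1$ is never used. Suppose that it has not been used before a slot $k\in[t_j,t_{j+1})$. The total backlog has then grown by at least $N\delta$ per slot, so $\|x[k]\|\ge X_0+\delta k$. Some queue has weight $\kappa$ and was longest at most $4h_j$ slots earlier. Its length is at least
$$\|x[k]\|-8bh_j\ge\vartheta\|x[k]\|.$$
By (11), serving this queue alone beats $\Gamma\mathbf 1$ in (2). This completes the induction, and $\|x[k]\|\ge X_0+\delta k$ for all $k$. $\square$

## V. Conclusions

Throughput optimality of every fixed weight vector does not make MaxWeight safe to tune online. Tracking the approximator as a moving Lyapunov function gives the critical step size $p/k$ and a restraint that protects every learner. Without a step-size restriction, the safe conflict graphs are exactly the cographs, and the worst-case load threshold is $1/\kappa$.

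These results concern the traffic state. Convergence of the weights depends on the particular learner and is not claimed. We leave open the load $\rho=1/\kappa$, step sizes with $\liminf k\alpha_k\le p<\limsup k\alpha_k$, and the analogue of Theorem 3 for general schedule sets.
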